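\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,tcolorbox}
\usepackage[font=small]{caption}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\BB}{\bm{B}}
\newcommand{\II}{\bm{I}}
\newcommand{\xb}{\bar{x}}
\DeclareMathOperator{\inter}{int}

\title{\textbf{Optimal Newton and Tensor Methods under Constraints\\ at the Cost of One Central Path}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We minimize a convex function with Lipschitz continuous Hessian over a convex set described by a $\nu$-self-concordant barrier. Optimal second-order methods solve a constrained subproblem at every iteration. With an interior-point solver, this takes $\tilde O(\eps^{-2/7}\sqrt{\nu})$ linear systems in total. We replace the product by a sum: our method solves $O(\eps^{-2/7}+\sqrt{\nu}\ln\frac1\eps)$ linear systems. It queries the objective $O(\eps^{-2/7}+\ln\frac1\eps)$ times, as if there were no constraints, and the barrier $O(\sqrt{\nu}\ln\frac1\eps)$ times, as if the objective were linear. We prove this separation for convex models of every order $p>1$ and in every norm, with the exponent $2/(3p+1)$, which is optimal in the Euclidean case. A second method keeps the additive bound on linear systems, queries the objective only at strictly feasible points, and does not need the Lipschitz constant.
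\end{abstract}

\section{Introduction}

We study the constrained minimization problem
\begin{equation}\label{Problem}
f^\star=\min_{x\in Q} f(x),
\end{equation}
where $f$ is convex and smooth, and the convex set $Q\subset\R^n$ is given by a $\nu$-self-concordant barrier $B$.

Two extreme cases are well understood. If $f$ is linear, path-following methods reach accuracy $\eps$ after solving $O(\sqrt\nu\ln\frac1\eps)$ linear systems~\cite{NN}. If $Q=\R^n$ and the Hessian of $f$ is Lipschitz continuous, the optimal number of second-order oracle calls is of order $\eps^{-2/7}$~\cite{MS,ASS,KG,CHJJS}. In the latter case, Doikov~\cite{Doikov} recently showed that the iteration
\begin{equation}\label{Primal}
x_{k+1}=y_k-\Bigl(\nabla^2f(y_k)+\tfrac1{\alpha_k}\II\Bigr)^{-1}\nabla f(y_k),\qquad y_{k+1}=x_{k+1}+\beta_k(x_{k+1}-x_k),
\end{equation}
needs $O(\eps^{-1/3})$ steps of one linear system each. He observed that its analysis is close to that of path-following: a parameter changes so slowly that one Newton step keeps up with it. His extension to~\eqref{Problem}, however, solves a constrained subproblem at each iteration. For a general set $Q$, this means following a new central path every time.

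This suggests running the two processes together, so that their costs add. We show that this is possible, even at the optimal rate. Apart from two small corrections, our basic step is
\begin{equation}\label{Basic}
x_{k+1}=y_k-\Bigl(\nabla^2f(y_k)+\tfrac1{\alpha_k}\II+\eta_k\BB\Bigr)^{-1}\Bigl(\nabla f(y_k)+\eta_k\BB(y_k-x_k)\Bigr),\qquad \BB\approx\nabla^2B(x_k),
\end{equation}
with a coefficient $\eta_k>0$. There are two regularizers with \emph{different centers}. The Euclidean one is centered at the extrapolated point $y_k$ and produces momentum. The one given by the barrier is centered at the last iterate $x_k$ and acts as friction. The friction preserves the accelerated rate, and it limits the length of the whole trajectory in the barrier metric to $O(\sqrt\nu\ln\frac1\eps)$. This is the classical bound for a single central path. Table~\ref{Table} compares the resulting complexities.

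\begin{table}[htbp]
\centering\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lccc}
\toprule
Method & Calls to $f$ & Calls to $B$ & Linear systems\\
\midrule
Path-following~\cite{NN}, linear $f$ only & $1$ & $O(\sqrt\nu\,\Gamma)$ & $O(\sqrt\nu\,\Gamma)$\\
Primal acceleration~\cite{Doikov} with IPM & $O(\Lambda^{1/3})$ & $\tilde O(\Lambda^{1/3}\sqrt\nu)$ & $\tilde O(\Lambda^{1/3}\sqrt\nu)$\\
Monteiro--Svaiter~\cite{MS} with IPM & $\tilde O(\Lambda^{2/7})$ & $\tilde O(\Lambda^{2/7}\sqrt\nu)$ & $\tilde O(\Lambda^{2/7}\sqrt\nu)$\\
\textbf{This paper} & $O(\Lambda^{2/7}+\Gamma)$ & $O(\sqrt\nu\,\Gamma)$ & $O(\Lambda^{2/7}+\sqrt\nu\,\Gamma)$\\
\bottomrule
\end{tabular}
\caption{Cost of an $\eps$-solution of~\eqref{Problem} when the Hessian is $L_2$-Lipschitz. Here $\Lambda=L_2R^3/\eps$ and $\Gamma=\ln(12V/\eps)$, where $R$ and $V$ bound the initial distance and the initial functional residual. ``With IPM'' means that each subproblem is passed to an interior-point method. The symbol $\tilde O$ hides logarithms.}
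\label{Table}
\end{table}

\paragraph{Related Literature.}
Second-order acceleration began with~\cite{Nes08}. The exponent $2/7$ is due to Monteiro and Svaiter~\cite{MS}, and its analogue $2/(3p+1)$ for methods of order $p$ appears in~\cite{Gas}. The remaining logarithmic factors were removed in~\cite{KG,CHJJS}, general norms were treated in~\cite{CGM}, and the lower bounds are in~\cite{ASS}. When these methods allow constraints, they assume a solver for the constrained subproblem.

Several works count Newton steps for a barrier combined with a smooth term that is not self-concordant. Monteiro, Sicre and Svaiter~\cite{MSS} do so for monotone variational inequalities, in a framework without acceleration. Hinder and Ye~\cite{HY} and Hamad and Hinder~\cite{HH} obtain $O(\eps^{-2/3})$ steps for convex programs with smooth functional constraints. Their barrier need not be self-concordant, so their class differs from ours. We do not know a published bound for~\eqref{Problem} that is additive in $\eps^{-2/7}$ and $\sqrt\nu\ln\frac1\eps$.

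We use several known ideas. Contracted subproblems come from~\cite{DN,Doikov}. Separating the costs of two oracles by an inner loop is the principle of sliding~\cite{Lan,LO}. Bregman distances of barriers are used in interior proximal methods~\cite{AT}, and friction proportional to a Hessian appears in~\cite{AABR}. From~\cite{CHJJS} we take the idea of reducing the weight of an iteration whose step is too long, and from~\cite{KG} that of charging inner work to the decrease of a potential. Carrying a model error into the next step is the device of optimistic methods~\cite{JM}. Reusing the Hessian of a barrier near a ``landmark'' point follows~\cite{GM}.

\paragraph{Contributions.}
Our main result, Theorem~\ref{Main}, shows that the objective and the barrier can each be queried about as often as if the other were absent. It holds for all orders $p>1$ and in Bregman geometry. The method is stated in Section~\ref{SecAlg}. Section~\ref{SecStep} proves the friction inequality on which it rests, and Section~\ref{SecRate} proves the theorem.

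In Section~\ref{SecLin} we show that in the Euclidean second-order case all the auxiliary work, searches included, reduces to $O(\Lambda^{2/7}+\sqrt\nu\,\Gamma)$ linear systems. We also discuss composite problems and lower bounds there. Section~\ref{SecFeas} proves the same bound when $f$ is defined only on $Q$ and $L_2$ is unknown.

\section{Problem Class and Algorithm}\label{SecAlg}

\paragraph{The objective.}
Fix a norm $\|\cdot\|$ on $\R^n$, with dual norm $\|\cdot\|_*$, and a differentiable $1$-strongly convex function $d:\R^n\to\R$. Its gradient is a bijection of $\R^n$. The Bregman divergence $\beta_d(v;u)=d(u)-d(v)-\la\nabla d(v),u-v\ra\ge\frac12\|u-v\|^2$ satisfies
\begin{equation}\label{Three}
\la\nabla d(u)-\nabla d(v),u-z\ra=\beta_d(u;z)+\beta_d(v;u)-\beta_d(v;z).
\end{equation}
The \emph{Euclidean case} is $\|\cdot\|=\|\cdot\|_2$ and $d=\frac12\|\cdot\|_2^2$.

Until Section~\ref{SecFeas}, $f$ is convex and differentiable on $\R^n$. An oracle call at $y$ returns a differentiable convex \emph{model} $M_y:\R^n\to\R$ such that, for fixed real $p>1$ and $L\ge0$,
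\begin{equation}\label{Model}
\|\nabla f(x)-\nabla M_y(x)\|_*\le L\|x-y\|^p,\qquad x\in\R^n.
\end{equation}
In particular, the call provides $\nabla f(y)$. For an $L_2$-Lipschitz Hessian, we take the quadratic Taylor polynomial, with $p=2$ and $L=L_2/2$. The same model covers H\"older continuous Hessians, with $1<p<2$. In the Euclidean case, if the derivative of integer order $p\ge3$ is $L_p$-Lipschitz, we take the Taylor polynomial of degree $p$ plus $\frac{pL_p}{(p+1)!}\|x-y\|^{p+1}$. This function is convex~\cite{Nes21} and satisfies~\eqref{Model} with $L=(p+1)L_p/p!$.

\paragraph{The barrier.}
Let $Q$ be compact with nonempty interior, so that $\nabla^2B\succ0$ and $\nu\ge1$. Write $\|h\|_x=\la\nabla^2B(x)h,h\ra^{1/2}$, and $\|\cdot\|_x^*$ for the dual norm. We need the following standard facts~\cite[Chapter~5]{Lect}. If $x\in\inter Q$ and $r=\|h\|_x<1$, then $x+h\in\inter Q$ and
\begin{equation}\label{SC1}
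(1-r)\|\cdot\|_x\le\|\cdot\|_{x+h}\le\frac{\|\cdot\|_x}{1-r},\qquad
\|\nabla B(x+h)-\nabla B(x)-\nabla^2B(x)h\|_x^*\le\frac{r^2}{1-r}.
\end{equation}
For $x,z\in\inter Q$, $x'\in Q$ and $\theta\in(0,1]$, with $\omega(r)=r-\ln(1+r)$,
\begin{equation}\label{SC2}
B(z)\ge B(x)+\la\nabla B(x),z-x\ra+\omega(\|z-x\|_x),\qquad
B\bigl(x'+\theta(x-x')\bigr)\le B(x)+\nu\ln\tfrac1\theta .
\end{equation}
As in path-following, we start near the analytic center: $\|\nabla B(x_0)\|_{x_0}^*\le\frac1{180}$. Other starting points and unbounded sets are treated in Section~\ref{SecLin}. Let $x^\star$ solve~\eqref{Problem}, and let $R>0$ and $V\ge\eps>0$ satisfy $R^2\ge2\beta_d(x_0;x^\star)$ and $V\ge f(x_0)-f^\star$. We set
\begin{equation}\label{Par1}
\Gamma=\ln\frac{12V}{\eps},\qquad \mu=\frac{R^2}{\nu\Gamma},\qquad A_0=\frac{R^2}{V},\qquad \bar A=\frac{6R^2}{\eps},\qquad \rho=\frac1{30}.
\end{equation}

\paragraph{A barrier step.}
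The barrier is evaluated only at certain iterates, called \emph{landmarks}. Besides the current point $x$, we store the last landmark $\xb$, the matrix $\BB=\nabla^2B(\xb)$, the length $\sigma$ travelled since that landmark, and a vector $q$. The vector $q$ is the part of the linearization error of $\nabla B$ that has not yet been corrected. Initially $x=\xb=x_0$, $\sigma=0$ and $q=\nabla B(x_0)$.

The input of a step is a number $t\in(0,\frac12]$ and the gradient $F$ of a differentiable strongly convex function on $\R^n$. For each vector $c$, the equation
\begin{equation}\label{Step}
\boxed{\;F(u)+\mu\bigl(t\BB(u-x)+c\bigr)=0\;}
\end{equation}
has a unique solution $u\in\R^n$, which need not lie in $Q$. We solve it twice. First we take $c=0$, obtain $u^0$, and put $r^0=t\|u^0-x\|_{\xb}$. Then we take
\[
c=\min\Bigl\{1,\frac{r^0}{5\|q\|_{\xb}^*}\Bigr\}\,q\qquad(c=0\text{ if }q=0),
\]
obtain $u$, and put $x^+=x+t(u-x)$ and $r=\|x^+-x\|_{\xb}$. We call this computation a \emph{trial}.

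To \emph{accept} the trial, we set $x\leftarrow x^+$, $q\leftarrow q-c$ and $\sigma\leftarrow\sigma+r$. If now $\sigma\ge\rho$, we move the landmark:
\begin{equation}\label{Move}
q\leftarrow q+\nabla B(x)-\nabla B(\xb)-\BB(x-\xb),\qquad \xb\leftarrow x,\qquad\BB\leftarrow\nabla^2B(x),\qquad\sigma\leftarrow0 .
\end{equation}

\paragraph{The method.}
Define
\begin{equation}\label{Par2}
N=\Gamma+\Bigl(\frac{60LR^{p+1}}{\eps}\Bigr)^{\frac2{3p+1}},\qquad m=\Bigl\lceil\frac{30\sqrt\nu\,\Gamma}{N}\Bigr\rceil,\qquad\delta=\frac R{\sqrt N}.
\end{equation}
Each model of $f$ is used for $m$ barrier steps.

\begin{tcolorbox}[colback=white,colframe=black,sharp corners,boxrule=0.5pt]
\textbf{Method I.} Set $v_0=x_0$. For $k=0,1,\dots$, while $A_k<\bar A$:
\begin{enumerate}
\item Set $\tau_k=\frac1N\min\bigl\{\Gamma,(\bar A/A_k)^{1/(p+1)}\bigr\}$, $a=\tau_kA_k$, $\gamma=\frac a{A_k+a}$ and $y_k=\gamma v_k+(1-\gamma)x_k$. Call the oracle at $y_k$ and let $G(u)=\nabla M_{y_k}(\gamma u+(1-\gamma)x_k)$. Set $s=0$ and $w=v_k$.
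\item Repeat for $i=1,\dots,m$. The trial of \emph{level} $\lambda\ge1$ has $b=\frac a{m\lambda}$, $t=\frac b{A_k+s+b}$ and
\[
F(u)=(s+b)\,G\Bigl(\frac{sw+bu}{s+b}\Bigr)-s\,G(w)+\frac1m\bigl(\nabla d(u)-\nabla d(v_k)\bigr).
\]
Its \emph{size} is $\xi=\bigl(\|u-v_k\|^2+m\mu r^2/t\bigr)^{1/2}$. Find a level such that
\begin{equation}\label{Adm}
\xi\le\lambda^{1/(p+1)}\delta,\qquad\text{and}\qquad\lambda=1\ \text{ or }\ \xi\ge\delta/6 .
\end{equation}
Accept this trial. Set $u_i=u$, then $w\leftarrow\frac{sw+bu}{s+b}$ and $s\leftarrow s+b$.
\item Call the oracle at $\hat x=\gamma w+(1-\gamma)x_k$ and put $e=s\,(\nabla f(\hat x)-G(w))$. Set
\[
A_{k+1}=A_k+s,\qquad x_{k+1}=x,\qquad\nabla d(v_{k+1})=\frac1m\sum_{i=1}^m\nabla d(u_i)-e .
\]
\end{enumerate}
\end{tcolorbox}

The search for $\lambda$ uses only stored data, so it calls neither $f$ nor $B$. The first two terms of $F$ are chosen to telescope over the inner loop. For a quadratic model they reduce to $bG(u)$. In the Euclidean case with $m=\lambda=1$ and $c=0$, equation~\eqref{Step} then becomes~\eqref{Basic}, with $\alpha_k=a\gamma$ and $\eta_k=\mu/a$.

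We attach the index $i$ to the quantities of the $i$th accepted trial. Since $N\ge\Gamma$, we have $s\le a\le A_k$ and $t\le\frac12$. By induction, during the inner loop
\begin{equation}\label{Inv}
sw=\sum_i b_iu_i,\qquad s=\sum_i b_i,\qquad(A_k+s)\,x=A_kx_k+sw .
\end{equation}

\section{Properties of One Barrier Step}\label{SecStep}

We first check that the correction $c$ is comparable to the step. It is then small enough to leave most of the friction, and large enough to remove $q$ before the next landmark.

\begin{lemma}\label{LemC}
Every trial has $\|c\|_{\xb}^*\le r/4$. Moreover, either $c=q$ or $\|c\|_{\xb}^*\ge r/6$.
\end{lemma}
\begin{proof}
Subtract the two instances of~\eqref{Step} and multiply by $u-u^0$. Monotonicity of $F$ gives $t\|u-u^0\|_{\xb}\le\|c\|_{\xb}^*\le r^0/5$. Hence $\frac45r^0\le r\le\frac65r^0$. Finally, $\|c\|^*_{\xb}=r^0/5$ unless $c=q$.
\end{proof}

For the analysis, we fix the interior point $z=x^\star+\frac\eps{2V}(x_0-x^\star)$. By convexity and~\eqref{SC2},
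\begin{equation}\label{Z}
f^\star\le f(z)\le f^\star+\tfrac\eps2,\qquad\beta_d(x_0;z)\le\tfrac12R^2,\qquad B(z)-B(x_0)\le\nu\Gamma .
\end{equation}
To each state we attach an approximate gradient of $B$ and the corresponding divergence:
\[
\pi=\nabla B(\xb)+\BB(x-\xb)-q,\qquad D=B(z)-B(x)-\la\pi,z-x\ra .
\]
Initially $\pi=0$, so $D\le\nu\Gamma$. The update~\eqref{Move} does not change $\pi$. Therefore, writing $\pi^+$ and $D^+$ for the values after an accepted trial, we have
\begin{equation}\label{Pi}
\pi^+-\pi=\BB(x^+-x)+c,\qquad F(u)+\mu(\pi^+-\pi)=0 .
\end{equation}

\begin{lemma}[Friction inequality]\label{LemFr}
Suppose that every accepted trial has $r\le\rho$. Then all iterates lie in $\inter Q$, each new landmark is at local distance less than $2\rho$ from the previous one, and $D\ge-10^{-4}$. Every accepted trial satisfies
\begin{equation}\label{Friction}
\la\pi^+-\pi,u-z\ra\ \ge\ D^+-D+\frac{r^2}{4t}-\frac t{5000}.
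\end{equation}
\end{lemma}
\begin{proof}
Before a trial we have $\|x-\xb\|_{\xb}\le\sigma<\rho$. Hence $\|x^+-\xb\|_{\xb}<2\rho$, which gives the first two claims.

Next we show that $\|q\|_{\xb}^*\le\rho/6=\frac1{180}$ at all times. This is true initially. By Lemma~\ref{LemC}, an accepted trial either makes $q$ zero or reduces its norm by at least $r/6$. So $q=0$ once $\sigma\ge\rho$. By~\eqref{SC1}, after the update~\eqref{Move} the norm of $q$ at the new landmark is at most $(\frac{2\rho}{1-2\rho})^2=\frac1{196}$. This completes the induction.

It follows that between trials $\|\nabla B(x)-\pi\|_{\xb}^*\le\frac1{180}+\frac{\rho^2}{1-\rho}\le\frac1{140}$, and hence $\|\nabla B(x)-\pi\|_x^*\le\frac1{100}$. Now~\eqref{SC2} gives $D\ge\min_{h\ge0}[\omega(h)-h/100]\ge-10^{-4}$. Also, by convexity of $B$,
\[
D^+-D=\la\pi^+-\pi,x^+-z\ra+B(x)-B(x^+)+\la\pi,x^+-x\ra\le\la\pi^+-\pi,x^+-z\ra+\frac r{100}.
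\]
We have $u-x^+=\frac{1-t}t(x^+-x)$ and $t\le\frac12$. Thus~\eqref{Pi} and Lemma~\ref{LemC} yield
\[
\la\pi^+-\pi,u-x^+\ra\ge\frac{1-t}{t}\cdot\frac34r^2\ge\frac{3r^2}{8t}.
\]
Combine the last two displays and use $\frac r{100}\le\frac{r^2}{8t}+\frac t{5000}$.
\end{proof}

The factor $1/t$ in~\eqref{Friction} is the source of the additive bound. The potential will give $\sum r^2/t=O(\nu\Gamma)$, while $\sum t\le\Gamma$. Hence $\sum r=O(\sqrt\nu\,\Gamma)$, whatever the number of steps.

\begin{lemma}\label{LemAdm}
In Method I, the size $\xi$ is a continuous function of $\lambda$ and tends to $0$ as $\lambda\to\infty$. A level satisfying~\eqref{Adm} exists, and every such level has $r\le\rho$.
\end{lemma}
\begin{proof}
Let $E(u)$ be the left-hand side of~\eqref{Step}. It is continuous in $(u,b,c)$ and $\frac1m$-strongly monotone in $u$. So the solution satisfies $\|u-\hat u\|\le m\|E(\hat u)\|_*$ for every $\hat u$. This shows that $u^0$, $c$, $u$ and $\xi$ depend continuously on $\lambda$.

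If $b\to0$ and $c\to0$, then $E(v_k)\to0$. As $\lambda\to\infty$, we thus obtain in turn $u^0\to v_k$, $r^0\to0$, $c\to0$, $u\to v_k$ and $r^2/t=t\|u-x\|_{\xb}^2\to0$. If $\xi\le\delta$ at $\lambda=1$, this level satisfies~\eqref{Adm}. Otherwise, doubling followed by bisection finds a level with $\delta/6\le\xi\le\delta$.

Finally, \eqref{Adm} gives $\xi^2\le\lambda\delta^2$, and $t\lambda\le\tau_k/m\le\Gamma/(mN)$. Therefore
\[
r^2\le\frac{t\xi^2}{m\mu}\le\frac{\nu\Gamma^2}{m^2N^2}\le\rho^2.\qedhere
\]
\end{proof}

\section{Accelerated Rate Analysis}\label{SecRate}

\begin{theorem}\label{Main}
Method I stops after $K\le(2600+5p)N$ iterations, at a point $x_K\in\inter Q$ with $f(x_K)-f^\star\le\eps$. For fixed $p$, the number of calls to the oracle of $f$ is
\[
2K=O\Bigl(\Bigl(\frac{LR^{p+1}}\eps\Bigr)^{\frac2{3p+1}}+\Gamma\Bigr).
\]
The gradient and the Hessian of $B$ are evaluated at no more than $1+180\sqrt\nu\,\Gamma$ points.
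\end{theorem}
\begin{proof}
Let $D_k$ be the value of $D$ at the start of iteration $k$, and define
\[
\Phi_k=A_k\bigl(f(x_k)-f(z)\bigr)+\beta_d(v_k;z)+\mu D_k .
\]
By~\eqref{Par1} and~\eqref{Z}, $\Phi_0\le\frac52R^2$. Fix an iteration $k$ and put $S^2=\frac1m\sum_i\|u_i-v_k\|^2$.

\emph{The inner loop.} For an accepted trial, let $w^+=\frac{sw+bu}{s+b}$. Then $(s+b)(u-w^+)=s(u-w)$, and $w^+-w$ is a positive multiple of $u-w$. Hence
\begin{align*}
\la(s+b)G(w^+)-sG(w),u-z\ra={}&(s+b)\la G(w^+),w^+-z\ra-s\la G(w),w-z\ra\\
&+s\la G(w^+)-G(w),u-w\ra,
\end{align*}
and the last term is nonnegative because $G$ is monotone. Multiply the second equation in~\eqref{Pi} by $u_i-z$, apply this bound together with~\eqref{Three} and~\eqref{Friction}, and sum over $i$. With $s$ and $w$ now denoting their final values, we obtain
\begin{equation}\label{Inner}
\begin{aligned}
s\la G(w),w-z\ra+\frac1m\sum_i\beta_d(u_i;z)-\beta_d(v_k;z)&+\mu(D_{k+1}-D_k)\\
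&\le-\frac{S^2}2-\mu\sum_i\Bigl(\frac{r_i^2}{4t_i}-\frac{t_i}{5000}\Bigr).
\end{aligned}
\end{equation}

\emph{The objective.} Let $\theta=s/a\in(0,1]$. By~\eqref{Inv}, $A_{k+1}x_{k+1}=(1-\theta)A_kx_k+\theta(A_k+a)\hat x$, and the two coefficients sum to $A_{k+1}$. Using convexity twice,
\begin{equation}\label{Obj}
\begin{aligned}
A_{k+1}\bigl(f(x_{k+1})-f(z)\bigr)-A_k\bigl(f(x_k)-f(z)\bigr)
&\le\theta\bigl[A_k(f(\hat x)-f(x_k))+a(f(\hat x)-f(z))\bigr]\\
&\le s\la\nabla f(\hat x),w-z\ra=\la sG(w)+e,w-z\ra .
\end{aligned}
\end{equation}

\emph{The new prox center.} Apply~\eqref{Three} with $(v_{k+1},u_i)$ in place of $(u,v)$, and average over $i$. With $\bar u=\frac1m\sum_iu_i$, we get
\begin{equation}\label{Prox}
\frac1m\sum_i\beta_d(u_i;z)-\beta_d(v_{k+1};z)=\frac1m\sum_i\beta_d(u_i;v_{k+1})+\la e,v_{k+1}-z\ra\ge\la e,\bar u-z\ra-\frac12\|e\|_*^2 .
\end{equation}
The inequality follows from $\frac12\|v_{k+1}-u_i\|^2+\la e,v_{k+1}-u_i\ra\ge-\frac12\|e\|_*^2$.

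\emph{The model error.} By~\eqref{Adm}, $\|u_i-v_k\|^{p-1}\le\lambda_i\delta^{p-1}$. Since $\gamma\le\tau_k$, our choice of $\tau_k$ and $N$ gives
\[
b_iL\gamma^p\|u_i-v_k\|^{p-1}\le\frac{LA_k\tau_k^{p+1}\delta^{p-1}}m\le\frac{L\bar AR^{p-1}}{mN^{(3p+1)/2}}\le\frac1{10m}.
\]
We have $\hat x-y_k=\gamma(w-v_k)$, so $\|e\|_*\le sL\gamma^p\|w-v_k\|^p$ by~\eqref{Model}. Jensen's inequality for the average~\eqref{Inv}, with the powers $p$ and $p+1$, now yields
\[
\|e\|_*\le\frac1{10m}\sum_i\|u_i-v_k\|\le\frac S{10},\qquad\|e\|_*\|w-v_k\|\le\frac{S^2}{10}.
\]
As $\|\bar u-v_k\|\le S$, we conclude that $\la e,w-\bar u\ra+\frac12\|e\|_*^2\le\frac14S^2$. Together with~\eqref{Inner}--\eqref{Prox}, this proves
\begin{equation}\label{Decrease}
\Phi_{k+1}\le\Phi_k-\frac1{4m}\sum_i\xi_i^2+\frac\mu{5000}\sum_it_i .
\end{equation}

\emph{Summation.} Suppose that the method has completed $K$ iterations. From now on, sums run over all their accepted trials. We have $A_K\le2\bar A$. A trial that raises the total weight $A_k+s$ from $A$ to $A^+$ has $t=1-A/A^+\le\ln(A^+/A)$. Hence $\sum t\le\ln(2\bar A/A_0)=\Gamma$. Sum~\eqref{Decrease}, and use $D_K\ge-10^{-4}$ and $\mu\le\mu\Gamma\le R^2$:
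\begin{equation}\label{Total}
A_K\bigl(f(x_K)-f(z)\bigr)+\frac1{4m}\sum\xi^2\le3R^2 .
\end{equation}
If $A_K\ge\bar A$, this gives $f(x_K)\le f(z)+\eps/2\le f^\star+\eps$. In any case $x_K\in Q$, so the first term in~\eqref{Total} is at least $-A_K\eps/2\ge-6R^2$. Therefore
\begin{equation}\label{Budget}
\sum\xi^2\le36mR^2=36mN\delta^2 .
\end{equation}

\emph{Calls to the barrier.} By~\eqref{Budget}, $\sum r^2/t\le36R^2/\mu=36\nu\Gamma$. The Cauchy--Schwarz inequality gives $\sum r\le6\sqrt\nu\,\Gamma$. Each new landmark requires a length of at least $\rho=\frac1{30}$, which proves the last claim.

\emph{Calls to the objective.} By~\eqref{Adm} and~\eqref{Budget}, at most $1296mN$ accepted trials have $\lambda>1$. So at most $2592N$ iterations contain more than $m/2$ such trials. Every other iteration has $s\ge a/2$, and thus $\ln(A_{k+1}/A_k)\ge\tau_k/3$. At most $3N$ of these have $\tau_k=\Gamma/N$. Each remaining one increases $(A_k/\bar A)^{1/(p+1)}$ by at least
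\[
\Bigl(\frac{A_k}{\bar A}\Bigr)^{\frac1{p+1}}\frac{\tau_k}{3(p+1)}=\frac1{3(p+1)N}.
\]
Since $(A_K/\bar A)^{1/(p+1)}\le\sqrt2$, there are at most $5(p+1)N$ of them. In total $K\le(2600+5p)N$. In particular, the method stops.
\end{proof}

\section{Linear Systems and Composite Problems}\label{SecLin}

We now consider the Euclidean case with quadratic models and $p\le2$. Multiplied by $m$, equation~\eqref{Step} reads
\begin{equation}\label{Lin}
\frac a\lambda G(u)+u-v_k+m\mu\bigl(t\BB(u-x)+c\bigr)=0,\qquad G(u)=\nabla f(y_k)+\gamma\nabla^2f(y_k)(u-v_k).
\end{equation}
A trial thus consists of two linear systems with the same matrix. To count trials, we need to compare the solutions of two such equations.

\begin{lemma}\label{LemCmp}
Let $E$ be a monotone map and $\kappa,t>0$. Suppose that
\[
E(u)+u-v+\kappa\bigl(t\BB(u-x)+c\bigr)=0,\qquad\|c\|_{\xb}^*\le\tfrac t4\|u-x\|_{\xb}.
\]
For any point $h$, write $[h]=(\|h-v\|^2+\kappa t\|h-x\|_{\xb}^2)^{1/2}$. If $E(\hat u)=g_1+\kappa g_2$, then
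\[
\tfrac34[u]\le[\hat u]+\Bigl(\|g_1\|^2+\tfrac\kappa t(\|g_2\|_{\xb}^*)^2\Bigr)^{1/2}.
\]
\end{lemma}
\begin{proof}
Give pairs of vectors the Hilbert norm $|(h_1,h_2)|^2=\|h_1\|^2+\kappa t\|h_2\|_{\xb}^2$. Let
\[
X=(u-v,u-x),\qquad Y=(\hat u-v,\hat u-x),\qquad P=-\bigl(g_1,\,t^{-1}\BB^{-1}(g_2+c)\bigr).
\]
The inequality $\la E(u)-E(\hat u),u-\hat u\ra\ge0$ says that $X-P$ and $X-Y$ have a nonpositive inner product. So $X$ lies in the ball whose diameter is the segment from $P$ to $Y$, and $|X|\le|Y|+|P|$. The contribution of $c$ to $|P|$ is at most $\sqrt{\kappa/t}\,\|c\|_{\xb}^*\le\frac14[u]$.
\end{proof}

\begin{theorem}\label{ThLin}
In the Euclidean case with quadratic models and $p\le2$, choose in Method I the first level $\lambda\in\{1,2,4,\dots\}$ with $\xi\le\lambda^{1/(p+1)}\delta$. This level satisfies~\eqref{Adm}, and the whole run solves $O(N+\sqrt\nu\,\Gamma)$ linear systems.
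\end{theorem}
\begin{proof}
The level exists by Lemma~\ref{LemAdm}. Suppose that it is $\lambda=2^j$ with $j\ge1$, and mark by primes the rejected trial of level $\lambda/2$. Then $t\le t'\le2t$. We apply Lemma~\ref{LemCmp} to the rejected trial, with $E=\frac{2a}\lambda G$, $\kappa=m\mu$, and the accepted solution $u$ as $\hat u$. By~\eqref{Lin}, we may take
\[
g_1=-2(u-v_k),\qquad g_2=-2\bigl(t\BB(u-x)+c\bigr),\qquad\|g_2\|_{\xb}^*\le\tfrac52r .
\]
This gives $\frac34\xi'\le\sqrt2\,\xi+\frac52\xi$, so $\xi'\le6\xi$. The rejection means that $\xi'>2^{(j-1)/3}\delta$. Hence $\xi\ge\delta/6$, and
\[
j\le2\cdot2^{2(j-1)/3}\le72\,\xi^2/\delta^2 .
\]
By~\eqref{Budget}, the total number of rejected trials is $O(mN)$. The number of accepted trials is $mK=O(mN)$, and $mN\le N+30\sqrt\nu\,\Gamma$. Computing $\|q\|^*_{\xb}$ takes one more system per landmark, because $q$ is only rescaled between landmarks.
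\end{proof}

\begin{corollary}
If the Hessian of $f$ is $L_2$-Lipschitz in the Euclidean norm, a strictly feasible $\eps$-solution of~\eqref{Problem} can be found by solving
\[
O\Bigl(\Bigl(\frac{L_2R^3}\eps\Bigr)^{2/7}+\sqrt\nu\,\ln\frac{12V}\eps\Bigr)
\]
linear systems, with the numbers of oracle calls given in the last row of Table~\ref{Table}.
\end{corollary}

\paragraph{Composite problems.}
Consider $\min_x[f(x)+\psi(x)]$, where $\psi(x)=\min\{\la g,\zeta\ra:(x,\zeta)\in Q\}$ and $Q$ is a compact convex set with a barrier. This form includes $\ell_1$, group and nuclear norm penalties on bounded domains. We apply our results to $f(x)+\la g,\zeta\ra$, with the norm $(\|x\|^2+\eta\|\zeta\|_2^2)^{1/2}$ and the distance function $d(x)+\frac\eta2\|\zeta\|_2^2$. Condition~\eqref{Model} holds with the same $L$ for every $\eta>0$. For small $\eta$, the new value of $R^2$ is at most twice the old one. So the auxiliary variables affect the bounds only through $\nu$ and the initial residual $V$.

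\paragraph{Other starting points.}
In the Euclidean case, let $Q$ be possibly unbounded. Suppose that it contains a ball of radius $r_0$ around a known point $x'$, and that $R_0\ge\max\{r_0,\|x'-x^\star\|\}$. Add $-\ln(R_0^2-\|x-x'\|^2)$ to $B$, which raises $\nu$ by one. The auxiliary path-following scheme~\cite[Section~5.3]{Lect} then finds a suitable $x_0$ in $O(\sqrt\nu\ln(2\nu R_0/r_0))$ Newton steps, without calling $f$. We can take $R=2R_0$ and $V=\max\{\eps,R\|\nabla f(x_0)\|\}$.

\paragraph{Lower bounds.}
For integer $p$ and sufficiently large dimension, every deterministic method of order $p$ needs $\Omega((L_pR^{p+1}/\eps)^{2/(3p+1)})$ calls to minimize a convex function whose minimizer lies in a given Euclidean ball of radius $R$~\cite{ASS}. A ball has a barrier with $\nu=1$. Thus the number of calls to $f$ in Theorem~\ref{Main} is optimal, up to the additive term $\Gamma$.

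The number of calls to $B$ is optimal among short-step methods, in the spirit of~\cite{NT}. Take $Q=[0,1]^n$ with the logarithmic barrier, so that $\nu\le2n$. Let $f(x)=\frac1n\sum_jx^{(j)}$ and start at the center. A move of local length at most $\frac12$ lowers $\sum_j\ln x^{(j)}$ by at most $\sqrt n$. At an $\eps$-solution, this sum is at most $n\ln\eps$. Hence at least $\sqrt n\ln\frac1{2\eps}$ such moves are necessary.

\section{Feasible Queries and an Unknown Lipschitz Constant}\label{SecFeas}

Method I may query $f$ outside $Q$, whereas~\cite{Doikov} assumes smoothness only on $Q$. We now treat that setting in the Euclidean case. Let $f$ be convex on $Q$, with an $L_2$-Lipschitz Hessian on $\inter Q$, and let a minimizer $x^\star$ exist. We keep the parameters~\eqref{Par1}, with $V\ge\max\{\eps,R\|\nabla f(x_0)\|\}$, and write $L=L_2/2$. The next method carries the model error into the following step instead of adding it to the prox center.

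\begin{tcolorbox}[colback=white,colframe=black,sharp corners,boxrule=0.5pt]
\textbf{Method II.} Set $k=0$, $v_0=x_0$, $e_0=0$ and $a=A_0$. While $A_k<\bar A$:
\begin{enumerate}
\item Set $\gamma=\frac a{A_k+a}$ and $y_k=\gamma v_k+(1-\gamma)x_k$. Define $G$ as in~\eqref{Lin}. Compute the trial with $t=\gamma$ and $F(u)=aG(u)+e_k+u-v_k$.
\item If $r\le\rho$, compute $e=a(\nabla f(x^+)-G(u))$. If also $\|e\|\le\frac14\|u-v_k\|$, accept the trial, set $(A_{k+1},x_{k+1},v_{k+1},e_{k+1})=(A_k+a,x^+,u,e)$, and increase $k$. Otherwise reject it.
\item After a rejection, halve $a$. After two acceptances since $a$ was last set, double $a$.
\end{enumerate}
\end{tcolorbox}

\begin{theorem}\label{ThFeas}
Method II queries $f$ only in $\inter Q$ and stops at an $\eps$-solution. It uses $O(T)$ linear systems and calls to $f$, where $T=(L_2R^3/\eps)^{2/7}+\sqrt\nu\,\Gamma$, and it makes $O(\sqrt\nu\,\Gamma)$ calls to $B$.
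\end{theorem}
\begin{proof}
The size of a trial is now $\xi=(\|u-v_k\|^2+\mu r^2/\gamma)^{1/2}$. Let $a_j,\gamma_j,r_j,\xi_j$ refer to the trial that produced $x_j$, and put $\xi_0=0$. Then $\|e_j\|\le\xi_j/4$. Step~3 ensures that every trial from $x_k$ has $a\le A_k$, and $a\le2a_k$ if $k\ge1$. For $k\ge1$ we have
\[
y_k-x_k=\frac a{a_k}\cdot\frac{A_{k-1}}{A_k+a}\,(x_k-x_{k-1}).
\]
So $y_k$ is within local distance $4\rho<1$ of the landmark used to compute $x_k$. Also $y_0=x_0$. Hence all queries are strictly feasible. The estimates below hold for every finite initial part of the run, so they also prove termination.

\emph{The potential.} By~\eqref{Pi},
\begin{equation}\label{Id}
a_j\nabla f(x_j)+(v_j-e_j)-(v_{j-1}-e_{j-1})+\mu(\pi_j-\pi_{j-1})=0 .
\end{equation}
Let $\Psi_j=A_j(f(x_j)-f(z))+\frac12\|v_j-e_j-z\|^2+\frac12\|e_j\|^2+\mu D_j$. Multiply~\eqref{Id} by $v_j-z$, and use~\eqref{Friction} and convexity as in~\eqref{Obj}:
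\begin{align*}
\Psi_j-\Psi_{j-1}&\le\|e_j\|^2-\tfrac12\|e_{j-1}\|^2-\tfrac12\|v_j-v_{j-1}+e_{j-1}\|^2-\frac{\mu r_j^2}{4\gamma_j}+\frac{\mu\gamma_j}{5000}\\
&\le\bigl(\tfrac1{16}-\tfrac14\bigr)\|v_j-v_{j-1}\|^2-\frac{\mu r_j^2}{4\gamma_j}+\frac{\mu\gamma_j}{5000}\ \le\ -\frac{\xi_j^2}6+\frac{\mu\gamma_j}{5000}.
\end{align*}
Summing as in~\eqref{Total}, we see that the output is an $\eps$-solution and that
\begin{equation}\label{Bud2}
\tfrac12\|v_k-e_k-z\|^2+\tfrac12\|e_k\|^2+\tfrac16\sum_{j\le k}\xi_j^2\le9R^2 .
\end{equation}
The bound on calls to $B$ follows as before. Moreover, $\|v_k-z\|\le6R$. Since $x_k$ is a convex combination of $v_0,\dots,v_k$, we get $\|v_k-x_k\|\le12R$.

\emph{Consequences of a rejection.} Consider a rejected trial from $x_k$, with weight $a$ and size $\xi$. Put $\ell=\max\{30\sqrt{\gamma/\mu},\,4La\gamma^2\}$. If $r>\rho$, then $\ell\xi>1$. Otherwise $\frac14\|u-v_k\|<\|e\|\le La\gamma^2\|u-v_k\|^2$, and again $\ell\xi>1$.

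Take any point $\hat x=\gamma\hat u+(1-\gamma)x_k\in\inter Q$ and any decomposition $a\nabla f(\hat x)=h_1+\mu h_2$. Let $W=\|e_k\|+\|h_1\|+\sqrt{\mu/\gamma}\,\|h_2\|_{\xb}^*$. Apply Lemma~\ref{LemCmp} with $E=aG+e_k$, $v=v_k$, $\kappa=\mu$ and $t=\gamma$. Since $a\|G(\hat u)-\nabla f(\hat x)\|\le\frac\ell4[\hat u]^2$, it gives $\frac34\xi\le[\hat u]+W+\frac\ell4[\hat u]^2$. Together with $\ell\xi>1$, this forces
\begin{equation}\label{Wit}
[\hat u]+W>\frac1{2\ell}.
\end{equation}

We use~\eqref{Wit} with $\hat x=x_j$, where $j\in\{k,k+2\}$, $j\ge1$ and $a\le2a_j$. The decomposition comes from~\eqref{Id}, multiplied by $a/a_j$. Then $\|h_1\|\le\frac52\xi_j+\frac12\xi_{j-1}$. The landmark used for $x_j$ and that of the rejected trial are equal or consecutive, so their norms differ by a factor of at most $\frac{15}{14}$. Thus $\|h_2\|_{\xb}^*\le\frac{15}{14}\cdot\frac54\cdot\frac a{a_j}r_j$. Since $(\frac a{a_j})^2\frac{\gamma_j}\gamma=\frac a{a_j}\cdot\frac{A_k+a}{A_j}\le4$, we obtain
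\[
W\le\tfrac14\xi_k+\tfrac12\xi_{j-1}+5.2\,\xi_j .
\]

For $j=k$, we have $\hat u=x_k$ and $[\hat u]\le12R$, and~\eqref{Bud2} gives $W\le45R$. If $k=0$, we take instead $\hat x=x_0$ and $h_2=0$, so that $[\hat u]=0$ and $W\le R$. Therefore every rejection satisfies
\begin{equation}\label{R1}
\ell>\frac1{120R}.
\end{equation}
Suppose next that the rejection is followed at once by two acceptances, necessarily of weight $a/2$. For $j=k+2$, we have $\hat u=\frac12(v_{k+1}+v_{k+2})$. Since $\gamma_{k+1},\gamma_{k+2}\le\gamma$,
\[
[\hat u]\le\|\hat u-v_k\|+\sqrt{\mu/\gamma}\,\|x_{k+2}-x_k\|_{\xb}\le2\xi_{k+1}+\bigl(\tfrac12+\tfrac{15}{14}\bigr)\xi_{k+2}.
\]
In this case, \eqref{Wit} gives
\begin{equation}\label{R2}
\xi_k+\xi_{k+1}+\xi_{k+2}>\frac1{14\ell}.
\end{equation}

\emph{Counting trials.} Divide the trials into \emph{rounds}, each ending when $a$ changes. A round has at most two trials. Call it \emph{successful} if it ends by doubling $a$, and \emph{failed} if it ends by halving $a$. Let
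\[
\varphi(A)=6\sqrt\nu+\bigl(LRA/\sqrt T\bigr)^{1/3}.
\]
For a successful round that starts at $x_k$ with weight $b$, put $\tau=b/A_k$ and $\chi=\tau\varphi(A_k)$. The number of successful rounds with $\chi\ge1$ is at most
\[
\sum_k\frac{a_{k+1}}{A_k}\varphi(A_k)\le2\int_{A_0}^{2\bar A}\varphi(A)\frac{dA}A=O(T).
\]

After a successful round, $\tau$ becomes $\frac{2\tau}{1+2\tau}$. This is at least $\frac32\tau$ if $\tau\le\frac16$, and at least $\frac14$ otherwise. So within a maximal streak of successful rounds, $\chi$ is followed by a value of at least $\min\{1,\frac32\chi\}$. A streak that starts with $\chi\ge1$ keeps this property. A streak that starts with $\chi<1$ has at most $1+\log_{3/2}(1/\chi)\le3/\chi$ rounds with a value below one.

The first round of the run has $\tau=1$. Hence a streak that starts with $\chi<1$ directly follows a rejection of weight $2b$ from the same point $x_k$. For that rejection $\gamma\le2\tau$, and so
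\[
\ell^2\le\max\Bigl\{\frac{1800\tau}\mu,\,(32LA_k\tau^3)^2\Bigr\}\le\max\{300\chi,\,1024\chi^6\}\frac T{R^2}\le\frac{1024\,\chi T}{R^2}.
\]
By~\eqref{R2}, $1/\chi=O\bigl(T(\xi_k^2+\xi_{k+1}^2+\xi_{k+2}^2)/R^2\bigr)$. Each $\xi_j$ appears for at most two streaks. By~\eqref{Bud2}, the total number of successful rounds is $O(T)$.

Finally, \eqref{R1} shows that a rejected weight satisfies $a/A_k=\Omega(\min\{(\nu\Gamma)^{-1},(LR\bar A)^{-1/3}\})=\Omega(T^{-2})$. Thus $a=\Omega(A_0/T^2)$ throughout the run. The number of halvings therefore exceeds the number of doublings by at most $O(\ln T)$, and there are $O(T)$ failed rounds.
\end{proof}

\section{Discussion}

We have shown that a self-concordant barrier adds the cost of one central path to an optimal high-order method. For Newton's method, this holds for the linear algebra as well as for the oracle calls.

Our results have some limits. For models that are not quadratic, or in non-Euclidean geometry, a trial is an explicit unconstrained convex problem. Theorem~\ref{Main} then counts oracle calls but does not bound the work spent on trials. We solve~\eqref{Step} exactly, we need the bound $R$, and we have not tried to make the constants small. Unlike~\eqref{Primal}, both methods adapt their steps and use one extra gradient to correct the model error.

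Two questions remain open. The first is whether the separate oracle bounds of Method I can be combined with the feasible queries of Method II. The second is whether the additive bound on linear systems holds in other norms, when the distance function itself must be handled by Newton steps.

\end{document}
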